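# A parity proof of the minimal cut formula for continuous ambush games

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler crosses a polygon with holes while an adversary hides an ambush of reach $R$. The main theorem of Boidot, Marzuoli and Feron gives the value of this game as $1/\kappa$, where $\kappa$ is the length of a shortest path in a graph of rounded distances between obstacles. They suppose that this path is a cut, which amounts to its segments lying in the polygon. Under the same assumption, we give a short, self-contained proof of the value and of both optimal strategies. Wavefront propagation is replaced by one explicit integer-valued function and a parity count on a triangulation. An example with value $2/3$ shows that the assumption cannot be dropped for Euclidean reach. It is not needed when reach is measured inside the outer polygon.**

## I. Introduction

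Our aim is an elementary solution of the ambush game in a planar environment with obstacles. A traveler, BLUE, moves from a source $s$ to a sink $t$. An ambusher, RED, selects a point and wins if BLUE passes within distance $R$ of it. Both players may randomize. Games of this kind go back to Isaacs [1] and Ruckle [2]. Boidot, Marzuoli and Feron [3] treated polygonal environments, and their solution, Theorem III.2 of [3], is the subject of this paper. It rests on two questions having the same answer:

- How many ambushes does RED need in order to block every path?
- How many paths can BLUE draw so that no ambush reaches two of them?

The difficulty lies in producing enough paths. The known construction descends from the uppermost path method of Ford and Fulkerson [4]. Mitchell [5] carried that method over to the continuous flows of Strang [6], using a spreading fire and the critical graph of Gewali et al. [7]. Polishchuk [8] and Arkin, Mitchell and Polishchuk [9] adapted it to thick paths and obtained a continuous Menger theorem. The proof in [3] describes a further adaptation to well separated paths and refers to [8] for the reasoning. Nguyen, Scott and Seymour [10] prove a related duality in plane graphs, again by pushing each path against earlier ones.

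A second line of work derives flows from dual distances. This is Hassin's method for planar networks [11], which Eriksson-Bique, Polishchuk and Sysikaski [12] developed for geometric flows. It is the closest in spirit to our proof, and we claim no priority for the use of a potential. Our formula for the potential is a rounded form of McShane's extension formula [13]. The parity count is the familiar one behind Sperner's lemma [14] and the Hex theorem [15].

Our contribution is the way these ideas fit together. First, rounding inside the extension formula gives a potential that is exactly constant on every obstacle. Second, this lets a parity count produce each of BLUE's paths directly, without reference to the others. Third, we clarify the standing assumption of [3] that a shortest path of the critical graph is a cut. It holds whenever the segments of that path lie in the polygon, and the theorem can fail otherwise. The running time bound and the sampling results of [3] are separate statements, which we neither use nor reprove.

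Section II gives an optimality criterion and recalls the network case. Section III proves the theorem. Section IV compares the proof with earlier ones and treats reach measured inside the polygon. Section V concludes, and the counterexample is in the Appendix.

## II. Equidistributed strategies and games on networks

In every game below, BLUE chooses a path and RED independently chooses a site. The outcome is $1$ if the site *catches* the path and $0$ otherwise. RED maximizes the expected outcome and BLUE minimizes it. The following standard observation is also the last step of the proof in [3].

**Proposition II.1.** *Suppose that there are $k\ge1$ paths, no two of which are caught by one site, and a list of $m$ sites that together catch every path. Then $k\le m$. If $k=m$, the uniform distributions on these paths and on this list are optimal, and the value of the game is $1/k$.*

*Proof.* Each of the $k$ paths needs its own site in the list, so $k\le m$. BLUE's uniform strategy loses to any fixed site with probability at most $1/k$. RED's uniform strategy catches any fixed path with probability at least $1/m$. If $k=m$, the two guarantees coincide. □

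For instance, take a finite network in which $t$ is reachable from $s$, but not by a single arc, and let the sites be the other vertices. Menger's theorem [16] says that the largest number of internally disjoint $s$-$t$ paths equals the smallest number of sites meeting all $s$-$t$ paths. With Proposition II.1, this solves the discrete game with unit rewards [3, Theorem II.3]. The continuous case below makes no use of Menger's theorem.

## III. Ambush games on polygonal environments

### A. Game description and minimal cut

Let $\Omega$ be a closed simple polygon. Four distinct points divide its boundary into closed arcs which are, in cyclic order, the source $s$, the top $T$, the sink $t$ and the bottom $B$. The *holes* are finitely many pairwise disjoint closed simple polygons in the interior of $\Omega$. Removing their interiors from $\Omega$ leaves the free space $F$. The *obstacles* are $T$, $B$ and the holes. We write $d$ for the Euclidean distance between points or sets.

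A *path* is a continuous curve in $F$ from $s$ to $t$. A *site* is any point of $\Omega$, possibly in a hole. Given $R>0$, a site $x$ catches a path $\sigma$ if $d(x,\sigma)\le R$.

**Definition III.1.** (*Well separated paths*) Paths are well separated if any two of them are at distance greater than $2R$. No site catches two such paths.

**Definition III.2.** (*Cut*) A cut is a finite set of segments of positive length in $\Omega$ whose union meets every path.

(*Ambush-cardinality*) For a set of segments $\gamma=\{s_1,\dots,s_p\}$, let
$$l_R(\gamma)=\sum_{i=1}^p\left\lceil\frac{|s_i|}{2R}\right\rceil .$$

**Definition III.3.** (*Critical graph*) The critical graph is the complete graph on the obstacles, with edge lengths
$$w(X,Y)=\left\lceil\frac{d(X,Y)}{2R}\right\rceil .$$
Let $\lambda(X)$ be the distance from $T$ to $X$ in this graph, and let $\kappa=\lambda(B)\ge1$.

(*Critical chain*) Take a shortest $T$-$B$ path in the critical graph, and join each pair of consecutive obstacles by a shortest segment. The resulting set $\gamma$ is a critical chain. It satisfies $l_R(\gamma)=\kappa$.

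In [3], $\kappa$ is written $l_R(\Omega)^*$, and the critical chain is supposed to be a cut. This supposition has a simple geometric meaning.

**Proposition III.1.** *A critical chain contained in $\Omega$ is a cut.*

*Proof.* Suppose that a path $\sigma$ misses the chain. By compactness it stays at positive distance from it. After pushing $\sigma$ slightly into the interior of $F$, with its ends moved into the relative interiors of $s$ and $t$, we may assume that it also misses every obstacle.

The chain and the obstacles it links form a path-connected set containing $T$ and $B$. This set therefore contains a curve in $\Omega$ that joins the two endpoints of $s$ and misses $\sigma$. The ends of the two curves alternate on $\partial\Omega$. By the Jordan curve theorem, two curves in a closed disc with alternating ends must meet, a contradiction. □

### B. Optimal policies

We now construct BLUE's paths. This step needs no assumption on the critical chain.

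**Theorem III.1.** (Well separated paths) *Every environment of Section III-A contains $\kappa$ well separated polygonal paths.*

*Proof.* For each of the finitely many pairs of obstacles,
$$2R\,(w(X,Y)-1)<d(X,Y)\le 2R\,w(X,Y).$$
We can therefore fix $\rho>2R$ so close to $2R$ that $\lceil d(X,Y)/\rho\rceil=w(X,Y)$ for all pairs. For $x\in\Omega$, define the integer
$$N(x)=\min_X\left(\lambda(X)+\left\lceil\frac{d(x,X)}{\rho}\right\rceil\right),\tag{1}$$
where $X$ ranges over the obstacles. Then
$$|N(x)-N(y)|\le1\quad\text{whenever } d(x,y)\le\rho,\tag{2}$$
because every term of the minimum has this property. Moreover,
$$N(x)=\lambda(Y)\quad\text{whenever $x$ lies in the obstacle } Y.\tag{3}$$
Indeed, the term $X=Y$ equals $\lambda(Y)$, and every other term is at least $\lambda(X)+w(X,Y)\ge\lambda(Y)$.

Let $\delta=(\rho-2R)/2$. Triangulate $F$, with the endpoints of $s$ and $t$ among the vertices, and subdivide until every triangle has diameter at most $\delta$.

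Fix $j\in\{1,\dots,\kappa\}$. Call an edge a *door* if $N<j$ at one of its ends and $N\ge j$ at the other. Each triangle has zero or two doors. When it has two, join their midpoints by a segment. An interior door belongs to two triangles and a boundary door to one. The segments thus form cycles and arcs, and the ends of the arcs are exactly the midpoints of the boundary doors.

By (3), no door lies on an obstacle, so every boundary door lies on $s$ or on $t$. The source runs from $T$, where $N=0<j$, to $B$, where $N=\kappa\ge j$, so it carries an odd number of doors. Hence some arc has exactly one end on $s$, and its other end is on $t$. Call this path $\sigma_j$.

Finally, let $i<j$, $x\in\sigma_i$ and $y\in\sigma_j$. By construction, $x$ is within $\delta$ of a vertex $u$ with $N(u)\le i-1$, and $y$ is within $\delta$ of a vertex $v$ with $N(v)\ge j$. Since $N(v)-N(u)\ge2$, (2) gives $d(u,v)>\rho$. Therefore $d(x,y)>\rho-2\delta=2R$. □

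The main theorem follows.

**Theorem III.2.** (Optimal policies [3]) *Assume, as in [3], that some critical chain is a cut, or equivalently that it lies in $\Omega$. Then $\kappa$ is both the largest number of well separated paths and the smallest ambush-cardinality of a cut, and the value of the game is $1/\kappa$.*

*It is optimal for BLUE to choose uniformly among any $\kappa$ well separated paths. For any cut $\{s_i=A_iB_i\}_{i=1}^p$ of smallest ambush-cardinality, it is optimal for RED to choose uniformly among the sites*
$$C_{ik}=A_i+\frac{2k-1}{2n_i}\,\overrightarrow{A_iB_i},\qquad n_i=\left\lceil\frac{|s_i|}{2R}\right\rceil,\quad 1\le k\le n_i,\quad 1\le i\le p.$$

*Proof.* Form the sites $C_{ik}$ for an arbitrary cut $\gamma$. They are the midpoints of $l_R(\gamma)$ pieces of length at most $2R$ that cover $\gamma$, so together they catch every path. By Proposition II.1, any family of well separated paths has at most $l_R(\gamma)$ members.

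Theorem III.1 supplies $\kappa$ well separated paths, and the critical chain is a cut of ambush-cardinality $\kappa$. Both extrema therefore equal $\kappa$. The equality case of Proposition II.1 gives the value and the optimality of both strategies. □

The statement in [3] has $n_i=\lfloor|s_i|/2R\rfloor+1$. This agrees with ours unless $|s_i|$ is a multiple of $2R$, in which case the ceiling is the correct choice. In a rectangle of height $2R$, one central site catches every path, whereas a uniform choice between the sites at heights $R/2$ and $3R/2$ catches the bottom path only half of the time.

## IV. Comparison and extension

### A. Comparison with the wavefront proof

The construction of [3], [8], [9] is sequential. A front advances from the last path, absorbs the holes it meets, and becomes the next path. A complete proof along these lines must show that each new front contains a path from $s$ to $t$, and that separation survives the absorption of holes. When the front reaches $B$, it must also trace the process backwards to find a chain whose length matches the number of paths. The graph theorem of [10], which allows more general terminals, likewise recovers its chain by induction over the paths already placed.

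None of these steps occurs above. The number $\kappa$ is built into (1), the holes are handled by (3), and separation follows from (2). The potential is evaluated only at finitely many vertices, so no regularity of level sets and no decomposition of a continuous flow is required. Apart from the existence of a fine triangulation, Theorem III.1 uses only the triangle inequality and the fact that an arc has two ends.

The triangulation may be large, so this is an existence proof. For fast computation, the algorithms of [8], [9] remain the appropriate tool.

### B. Reach measured inside the polygon

The proof never uses the shape of a Euclidean disc. Let $d_\Omega(x,y)$ be the length of a shortest curve in $\Omega$ from $x$ to $y$. Such a curve may cross holes. If $\Omega$ is convex, then $d_\Omega=d$.

**Theorem IV.1.** *Replace $d$ by $d_\Omega$ in the capture rule and in all definitions, and replace segments by shortest curves in $\Omega$, with the sites $C_{ik}$ placed by arc length. Then the conclusions of Theorem III.2 hold in every environment of Section III-A.*

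*Proof.* The metric $d_\Omega$ agrees with $d$ on each triangle contained in $\Omega$, so the proof of Theorem III.1 is unchanged. Every critical chain now lies in $\Omega$, and is a cut by the proof of Proposition III.1. A curve of length at most $2R$ lies within distance $R$ of its midpoint, so the proof of Theorem III.2 applies as well. □

## V. Conclusion

When a critical chain lies in the polygon, the solution of the continuous ambush game follows from the potential (1) and a parity count. RED covers the chain with $\kappa$ sites, and BLUE takes one path at each of the $\kappa$ thresholds of the potential. For reach measured inside the outer polygon, no assumption on the chain is needed.

For Euclidean reach without that assumption, BLUE can still hold the capture probability to at most $1/\kappa$. The value can then be smaller, and we do not determine it in general.

## VI. Appendix

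### A. The cut assumption cannot be dropped

The following example is not used in the proof of Theorem III.2. It shows that no choice of an integer $\kappa$ makes the formula $1/\kappa$ valid for all polygons under Euclidean reach.

**Proposition VI.1.** *There is a polygonal environment with two holes whose game, with Euclidean reach, has value $2/3$.*

*Proof.* Let $\pi_0$ be the segment from $(0,0)$ to $(1,0)$. Let $\pi_+$ and $\pi_-$ be the polygonal lines through
$$(0,\pm2),\ (-4,\pm2),\ (-4,\pm1),\ (-5,\pm1),\ (-5,\pm3),\ (1,\pm3).$$
Add the segments $\{0\}\times[-2,2]$ and $\{1\}\times[-3,3]$, and let $F$ be the Minkowski sum of this figure with $[-0.1,0.1]^2$. Take
$$s=\{-0.1\}\times[-1.9,1.9],\qquad t=\{1.1\}\times[-3.1,3.1],\qquad R=1.25.$$
Three corridors lead from $s$ to $t$. The outer two come close to each other behind the source.

The site $(0,1)$ covers the cross-sections $\{0.2\}\times[-0.1,0.1]$ and $\{-0.2\}\times[1.9,2.1]$, so it blocks the middle and upper corridors. By symmetry, $(0,-1)$ blocks the middle and lower corridors. The site $(-4.5,0)$ would block the two outer corridors, but it lies outside $\Omega$.

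To make that site available, add to $F$ the spur $[-4.6,-4.4]\times[0,0.9]$, a dead end attached to the upper corridor. Now $(-4.5,0)\in\Omega$, and it covers the cross-sections $\{-4.3\}\times[0.9,1.1]$ and $\{-4.3\}\times[-1.1,-0.9]$. Every path traverses some corridor and is therefore caught by at least two of the three sites. Choosing uniformly among them, RED wins with probability at least $2/3$.

For BLUE, extend $\pi_0$, $\pi_+$ and $\pi_-$ to $s$ and $t$ by shortest segments. Suppose that a site catches both outer paths. The lower path lies in $y\le-1$, so the site is within $R$ of a point of the upper path with $y\le1.5$. Every such point has $x\le-4$, and is at distance at least $3.9>2R$ from the middle path. Thus no site catches all three paths. Choosing uniformly among them, BLUE loses with probability at most $2/3$. □
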